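# Multitasking Forces Robustness to Random Neuron Failure: A Law of Cognitive Reserve for Tied-Weight and High-Margin Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove, in two models, that a network which accurately performs many more tasks than it has neurons must be robust to random neuron failure, however it was trained.

The first model is a shared linear representation with tied weights and $T$ independent, equally rare tasks. Suppose $k$ neurons solve every task to accuracy $\varepsilon$. Deleting neurons at any fixed rate $p<1$, and rescaling the rest, destroys an expected fraction $O_p(k/T+\varepsilon^4)$ of the tasks. Both terms are necessary.

The second model is a $T$-class classifier with an arbitrary encoder and normalized margin $1-\eta$. Deleting the $k$ neurons of its last layer at rate $p$ gives error $O_p(k/T+e^{-c_p/\eta})$. A similar bound holds when $m$ non-expansive layers are all damaged at rate at most $1/(64m)$. For unconstrained nonnegative features, every maximum-margin network with $k$ classes has error $p$. With $Lk$ classes and $L$ fixed, every such network has error at most $p/L+o(1)$ as $k\to\infty$.

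## 1 Introduction

People who use two languages appear to tolerate more brain pathology before showing symptoms of dementia [1], an instance of what is called Cognitive Reserve. Daras, Raoof, Gkalitsiou and Dimakis [2] reported an artificial counterpart. Their bilingual and multitask networks lost less performance than single-task networks when weights were deleted or perturbed.

To explain this, they analyzed the best rank-$k$ linear approximation of $T$ regression tasks under additive weight noise of variance $\sigma^2$. They showed that the sensitivity to noise decreases with $T$. In that model, however, the gain comes from fitting the tasks less well. For orthonormal tasks and inputs uniform on the unit sphere of $\mathbb R^d$, their formula for the mean squared error becomes
$$\frac1d+\frac kT\Big(\sigma^2-\frac1d\Big).$$
Extra tasks help exactly when this exceeds $1/d$, the error of always predicting zero. This leaves the central question open. Can multitasking protect a network that solves its tasks, so that it keeps solving them after neurons die?

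We show that it can, and that in two settings the protection is unavoidable. When tasks outnumber neurons, few tasks can have a neuron of their own. The others must tolerate crosstalk from one another, and we prove that this crosstalk controls the effect of random damage.

**Our Contributions:** Our main theorem concerns the tied-weight representation of [2], with independent labels that are rarely nonzero. Every such network that solves $T$ tasks to accuracy $\varepsilon$ loses $O_p(k+\varepsilon^4T)$ tasks in expectation when neurons or encoder weights are deleted at any fixed rate $p<1$ and the rest are rescaled. The weights need not be random, and the neurons may be any orthonormal basis of the representation space. We show that the bound is optimal for neuron deletion, including the exponent $4$.

We then treat classifiers with arbitrary encoders and normalized margin close to one. Their last layer tolerates any fixed deletion rate. A stack of non-expansive layers tolerates simultaneous deletions at a rate inversely proportional to its depth. Finally, for unconstrained nonnegative features, we separate all optimal networks with $k$ classes from all optimal networks with $2k$ classes.

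## 2 Theoretical Analysis

**Building intuition.** Take $k=961$ neurons. A vocabulary of $961$ words can be stored with one neuron per word. Deleting each neuron with probability $1/2$ then erases half of the words.

Now index the neurons by $\mathbb F_{31}^2$ and store $31^3=29{,}791$ words, one on the graph of each polynomial of degree at most two. Each word uses $31$ neurons, and any three of them identify it. The same damage makes a word ambiguous with probability $497/2^{31}$, about $2\cdot10^{-7}$.

A counting argument suggests that some such redundancy is forced. Suppose unit vectors have pairwise inner products at most $\varepsilon$, and $n$ of them have an entry larger than $\sqrt\theta$ at the same neuron. The squared norm of their sum lies between $\theta n^2$ and $n+\varepsilon n^2$. Hence $n\le1/(\theta-\varepsilon)$ when $\theta>\varepsilon$. So each neuron is important to only a few tasks.

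This shows that most tasks keep their signal. The harder problem is false alarms. Deletion destroys the cancellations that keep tasks apart, and a rare task must stay silent on nearly all inputs. We have to control these events without a union bound over $T$.

**Analysis.** Fix $0<\rho\le1/4$. The labels $y_1,\dots,y_T$ are independent. Each equals $+1$ or $-1$ with probability $\rho/2$ each, and $0$ otherwise. Thus $\rho T$ tasks are active on average.

**Definition 2.1 (Tied network).** Let $\Gamma\in\mathbb R^{k\times T}$ have columns $\gamma_1,\dots,\gamma_T$. The network computes the representation $f=\Gamma y$ and the predictions $\hat y_t=\gamma_t^\top f$. It *solves the tasks to accuracy* $\varepsilon>0$ if
$$\Pr\big[|\hat y_t-y_t|>\varepsilon\big]\le\rho/4\qquad\text{for every }t.$$

For $\varepsilon<1$, the zero predictor fails with probability $\rho$, so the definition asks for a fourfold improvement on it. The SVD solution of [2] has the tied form: it satisfies $\Gamma=WC$, so for an orthonormal task matrix $C$ and input $x=Cy$ we have $Wx=\Gamma y$. Tied weights are also the usual model of superposition [3].

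The definition can be met with $k\ll T$. Write $\ell=\log(1/\rho)$. By Bernstein's inequality, normalized random sign vectors suffice with $k=O(\varepsilon^{-2}(\rho T+\ell)\,\ell\log T)$.

**Definition 2.2 (Structural failure).** Let $0\le p<1$ and $q=1-p$.

- *Neuron deletion* zeroes each coordinate of $f$ independently with probability $p$.
- *Weight deletion* does the same to each entry of the encoder's copy of $\Gamma$.

In both cases the surviving entries are multiplied by $1/q$, the heads are unchanged, and $\tilde y_t$ denotes the resulting prediction. Given the deletions, task $t$ is *lost at tolerance* $\alpha\in(0,1/2)$ if
$$\Pr_y\big[|\tilde y_t-y_t|>\alpha\big]>\rho^2 .$$

Nothing is retrained. If a task is not lost, rounding its prediction gives precision and recall at least $1-\rho$.

We start with a counterpart of the robustness slope of [2]. Let $\mathrm{MSE}(p)=\frac1T\sum_t\mathbb E[(\tilde y_t-y_t)^2\mid y_t\ne0]$.

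**Proposition 2.3 (Robustness slope).** *Suppose $\|\gamma_t\|=1$ and $|\gamma_t^\top\gamma_u|\le\varepsilon$ for all $t\ne u$. Under either kind of deletion,*
$$\mathrm{MSE}(p)\le\mathrm{MSE}(0)+\Big(\frac kT+\varepsilon+\rho+\mathrm{MSE}(0)\Big)\frac pq .$$

The slope $k/T$ reappears, now for heads of full length. Second moments are too weak to make false alarms rarer than the task itself. Our main theorem achieves that.

**Theorem 2.4 (Multitasking forces robustness).** *There is an absolute constant $C_0$ with the following property. Let a tied network with $k$ neurons solve $T$ tasks to accuracy $\varepsilon$. Under either kind of deletion, for every $p<1$ and $\alpha\in(0,1/2)$,*
$$\mathbb E\big[\text{fraction of tasks lost at tolerance }\alpha\big]\le\frac{C_0}{(\alpha q)^{11}}\Big(\frac kT+\varepsilon^4\Big).$$

**Theorem 2.5 (Both terms are necessary).** *There is an absolute constant $c_0>0$ with the following property. Fix $p,\varepsilon\in(0,1)$ and $\kappa\in[0,1/2]$. As $T\to\infty$ with $\rho=T^{-3/4}$, there are tied networks of accuracy $\varepsilon$ with $k/T\to\kappa$ for which, after neuron deletion, an expected fraction at least*
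$$p\kappa+c_0\,pq\,\varepsilon^4-o(1)$$
*of the tasks satisfy $\Pr_y[|\tilde y_t-y_t|>1/2]\ge\rho$.*

*Remark 2.6.* The bound in Theorem 2.4 does not depend on how many tasks are active together, and it contains no logarithm of $T$. The hypothesis is invariant under rotations of $\mathbb R^k$. The conclusion therefore holds even if an adversary chooses the orthonormal basis of neurons.

*Remark 2.7.* The main tool is a matrix inequality (Lemma A.6). After symmetrization, the matrix of $n$-th moments of the damage is dominated by the entrywise $n$-th power of the intact Gram matrix. This holds for every $n$, which lets us transfer tail bounds from the intact network to the damaged one.

**Connection with $\ell_2$ regularization.** If a positive semidefinite map $G=\Gamma^\top V$ is implemented by an encoder $V$ and heads $\Gamma$, then
$$\|\Gamma\|_F^2+\|V\|_F^2=2\operatorname{tr}G+\|\Gamma-V\|_F^2 .$$
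The tied implementations of $G$ are therefore exactly those of minimum weight norm. Minimum norm alone gives no protection, since $\Gamma=I_k$ loses a fraction $p$ of its tasks. Many tasks alone give none either, since untied networks can be fragile (Appendix B). Theorem 2.4 shows that the two together suffice.

## 3 Deep Classifiers

We now let one task be active at a time, as when a model picks a word from a vocabulary. In this setting we can drop linearity, tying and all assumptions on the input distribution.

**Definition 3.1.** Each input $x$ has a class $y(x)\in[T]$, where $T\ge2$ and every class occurs. A *normalized classifier* has heads $\gamma_t$ and layers $h_1,\dots,h_m$ with $k$ neurons in total. The map $h_1$ is arbitrary, and $h_{i+1}=\Phi_i(h_i)$ for $1$-Lipschitz maps $\Phi_i$. All heads and all vectors $h_i(x)$ have Euclidean norm at most $1$. With $f=h_m$, the *margin* is
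$$\inf_x\ \min_{t\ne y(x)}\ (\gamma_{y(x)}-\gamma_t)^\top f(x).$$
Delete each of the $k$ neurons independently with probability $p$, without rescaling, and predict the class with the largest logit. Counting ties as errors, set
$$\mathrm{Err}=\frac1T\sum_t\ \sup_{x:\,y(x)=t}\Pr[x\text{ is misclassified}].$$

The case $m=1$ describes the last layer of an arbitrary architecture.

**Theorem 3.2.** *Let a normalized classifier have margin at least $1-\eta$, where $0<\eta\le1/2$.*

*(a) If $m=1$, then for absolute constants $C,c>0$ and every $p<1$,*
$$\mathrm{Err}\le\frac{C}{q^4}\Big(\frac kT+e^{-cq^2/\eta}\Big).$$

*(b) For any $m$, if $p\le1/(64m)$, then*
$$\mathrm{Err}\le700\,\frac{pk}{T}+e^{-1/(128\eta)} .$$

Part (b) says that, apart from the exponential term, each dead neuron costs a bounded number of classes on average, however many classes use it.

So far we have bounded the worst network with many tasks. The next theorem compares all optimal networks for two vocabulary sizes. We take $m=1$ and require $f(x)\ge0$ entrywise, as after a ReLU. The features are otherwise unconstrained, as in models of neural collapse [4, 5].

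**Theorem 3.3 (Monolingual versus multilingual).** *Fix $p<1$. Consider normalized classifiers with $m=1$ and $k$ nonnegative features that maximize the margin over all such features and heads.*

*(a) If $T=k$, every maximizer has $\mathrm{Err}=p$.*

*(b) If $T=Lk$ with $L\ge1$ and $\log T=o(\sqrt k)$, every maximizer has $\mathrm{Err}\le p/L+o(1)$ as $k\to\infty$.*

*Remark 3.4.* For large $k$, all of these networks classify perfectly before damage. They have the same width and the same objective. Adding a second vocabulary of size $k$ asymptotically at least halves the error after damage, averaged over the classes.

## 4 Related Work

**Cognitive Reserve and Multitask Learning.** The question, the linear architecture and the slope $k/T$ come from [2]. Graceful degradation has long been associated with distributed representations [6]. Nakhleh, Shenouda and Nowak [7] relate multitask ReLU networks with weight decay to kernel methods. Stability under neuron removal has been derived from noise-stability assumptions [8] and from training very wide networks [9]. Our guarantees apply when neurons are scarce relative to tasks. Theorem 3.3(a) is a maximum-margin version of the known orthogonality of optimal nonnegative features [10].

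**Superposition.** The tied model is due to Elhage et al. [3]. Garg, Kleinberg and Peng [11] bound the width needed for worst-case linear readout. Ivanitskiy, Jasper, King and Mixon [12] give sufficient conditions for intact recovery on random supports. Vompa [13] treats random dictionaries with additive noise. Marshall and Kirchner [14] study how training with dropout creates redundancy. We are not aware of an earlier theorem in this model that derives tolerance of deletions from intact accuracy alone.

**Codes and Frames.** The counting argument of Section 2 is a form of the Johnson bound. Nelson and Nguyen [15, Lemma 3] applied it to single coordinates to prove sparsity lower bounds for incoherent matrices, and Lemma A.4(a) uses their idea. The use of tensor powers in Lemma A.6 goes back to Welch [16]. Erasure robustness is known for random and for specially constructed matrices [17, 18]. For codes over finite alphabets, distance or list decodability can imply reliability under random errors [19, 20]. Those hypotheses refer to the coordinates that get corrupted, whereas the hypothesis of Theorem 2.4 does not.

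## 5 Conclusions

For accurate tied networks with independent, equally rare tasks, we determined the worst-case fraction of tasks lost to random neuron deletion. It is $k/T+\varepsilon^4$, up to factors that depend on the deletion rate and tolerance. We proved related bounds for high-margin deep classifiers, and a separation between optimal networks with one vocabulary and with several. In these models, reserve follows from sharing neurons successfully and needs no exposure to damage during training. Correlated tasks, unequal task frequencies and nonlinear encoders with many simultaneous tasks remain open.

## Appendix A: Proofs

Throughout, the $\zeta_j$ are independent uniform signs, and $\gamma_{tj}$ is the $j$-th coordinate of $\gamma_t$. We write $G=\Gamma^\top\Gamma$, $\psi(x)=\cosh x-1$ and $\ell=\log(1/\rho)\ge1$. The variable $\delta_j\in\{0,1\}$ indicates that neuron $j$ survives, and $D=\operatorname{diag}(\delta_j)$.

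### A.1 Tools

The first lemma is classical [21]. We include its short proof.

**Lemma A.1 (Kahane; Hoffmann-Jørgensen).** *Let $a,b>0$.*

*(a) For a finite sum $R=\sum_j\zeta_jv_j$ in a normed space,*
$$\Pr[\|R\|>a+b]\le4\Pr[\|R\|>a]\Pr[\|R\|>b].$$

*(b) For a finite sum $S$ of independent symmetric real variables, each bounded by $\varepsilon$,*
$$\Pr[|S|>a+b+\varepsilon]\le4\Pr[|S|>a]\Pr[|S|>b].$$

*Proof.* Let $i$ be the first index at which the partial sum has norm greater than $a$. In (a), the event forces $\|\sum_{j\ge i}\zeta_jv_j\|>b$. This depends only on the products $\zeta_i\zeta_j$ for $j>i$, so it is independent of $\zeta_1,\dots,\zeta_i$. In (b), the event forces the terms after $i$ to sum to more than $b$ in absolute value. By Lévy's inequality, the probability that $i$ exists is at most twice the probability that the full sum exceeds $a$. Likewise, any fixed tail sum exceeds $b$ with at most twice the probability that the full sum does. ∎

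**Lemma A.2 (From signs to deletions).** *Let $\xi_j\in[-1,1]$ be independent with mean zero. Put $Z=\sum_j\xi_jv_j$ and $R=\sum_j\zeta_jv_j$. For any norm and any $a>0$,*
$$\Pr[\|Z\|\ge3a]\le64\Pr[\|R\|>a]^2 .$$

*Proof.* Let $\beta=\Pr[\|R\|>a]$. We may assume $\beta\le1/8$. Lemma A.1(a) gives $\Pr[\|R\|>na]\le(4\beta)^{n-1}\beta$. Hence
$$\mathbb E(\|R\|-2a)_+\le a\sum_{n\ge2}(4\beta)^{n-1}\beta\le8a\beta^2 .$$
Couple the variables, independently for each $j$, so that $\mathbb E[\zeta_j\mid\xi_j]=\xi_j$. By Jensen's inequality the same bound holds for $\mathbb E(\|Z\|-2a)_+$. Markov's inequality finishes the proof. ∎

**Definition A.3.** Nonempty subsets $F_1,\dots,F_T$ of the unit ball of $\mathbb R^k$ are *$\eta$-spread* if the following holds for all $\|v\|\le1$ and $\theta\ge\eta$: at most $8/\theta$ of the sets contain a vector $f$ with $(v^\top f)^2>\theta$. We treat single vectors as singleton sets.

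**Lemma A.4.** *(a) Let $F_1,\dots,F_T$ be $\eta$-spread. Put $\theta_{tj}=\sup_{f\in F_t}f_j^2$ and $\theta_t=\max_j\theta_{tj}$. For every $c>0$ and every $j$,*
$$\sum_{t:\,\theta_{tj}>\eta}e^{-c/\theta_{tj}}\le\frac8c,\qquad\text{and hence}\qquad\sum_te^{-c/\theta_t}\le Te^{-c/\eta}+\frac{8k}c .$$

*(b) Let $v_1,\dots,v_T$ be $\eta$-spread. Let $\|f\|\le1$, $\|f\|_\infty^2\le\theta$ and $a\ge\sqrt\eta$. Then $R_u=\sum_j\zeta_jf_jv_{uj}$ satisfies*
$$\sum_u\Pr[|R_u|>2a]\le\frac{64}{a^2}\,e^{-a^2/(2\theta)} .$$

*Proof.* (a) Take $v$ to be the $j$-th basis vector. For every $\theta>0$, at most $8/\theta$ indices $t$ have $\theta_{tj}>\max(\theta,\eta)$. The first sum is therefore at most
$$\int_0^\infty\frac8\theta\cdot\frac{c}{\theta^2}e^{-c/\theta}\,d\theta=\frac8c .$$
For the second bound, sum over $j$ and add the indices with $\theta_t\le\eta$.

(b) Applying the spread condition to $v=(\zeta_jf_j)_j$ gives $\sum_u\Pr[|R_u|>a]\le8/a^2$. Hoeffding's inequality gives $\Pr[|R_u|>a]\le2e^{-a^2/(2\theta)}$ for each $u$. Lemma A.1(a) gives $\Pr[|R_u|>2a]\le4\Pr[|R_u|>a]^2$. Combine the three bounds. ∎

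**Lemma A.5 (Accuracy gives an exponential moment).** *Let $w\in\mathbb R^T$ satisfy $\Pr[|w^\top y|>\varepsilon]\le\rho/4$. Then $\|w\|_\infty\le\varepsilon$. Moreover, whenever $0<\Lambda\le1/(4\varepsilon)$,*
$$\rho\sum_u\psi(\Lambda\ell w_u)\le16\Lambda^2\varepsilon^2\ell .$$

*Proof.* Put $S=w^\top y$. Suppose $|w_u|>\varepsilon$. Whatever the other labels are, one of the two nonzero values of $y_u$ makes $|S|>\varepsilon$. This has probability at least $\rho/2$, a contradiction.

By Lemma A.1(b) and induction, $\Pr[|S|>(2n-1)\varepsilon]\le\rho^n/4$ for $n\ge1$. With $\lambda=\ell/(4\varepsilon)$,
$$\mathbb Ee^{\lambda S}\le e^{\lambda\varepsilon}+\sum_{n\ge1}e^{(2n+1)\lambda\varepsilon}\frac{\rho^n}4=\rho^{-1/4}\Big(1+\frac14\sum_{n\ge1}\rho^{n/2}\Big)\le\frac54\rho^{-1/4}\le e^{\ell/2}.$$
The left side equals $\prod_u(1+x_u)$, where $x_u=\rho\psi(\lambda w_u)\in[0,1]$. Since $\log(1+x)\ge x/2$ on $[0,1]$, we get $\sum_ux_u\le\ell$. Finally, $\psi(cx)\le c^2\psi(x)$ for $0\le c\le1$. Take $c=4\Lambda\varepsilon$. ∎

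**Lemma A.6 (Crosstalk dominates damage).** *Let $R_{tu}=\sum_j\zeta_j\gamma_{tj}\gamma_{uj}$. Let $Q$ be an even polynomial with nonnegative coefficients, and put $K_{tu}=\mathbb E\,Q(R_{tu})$. Then*
$$0\preceq K\preceq\big(Q(G_{tu})\big)_{t,u},\qquad\text{and hence}\qquad\|K\|_{\mathrm{op}}\le\max_t\sum_uQ(G_{tu}).$$

*Proof.* The matrix $P_n=\mathbb E[\operatorname{diag}(\zeta)^{\otimes n}]$ is diagonal with entries in $\{0,1\}$, so $0\preceq P_n\preceq I$. We have
$$\mathbb ER_{tu}^n=\langle\gamma_t^{\otimes n},P_n\gamma_u^{\otimes n}\rangle,\qquad G_{tu}^n=\langle\gamma_t^{\otimes n},\gamma_u^{\otimes n}\rangle .$$
This proves the ordering for monomials, and thus for $Q$. A symmetric matrix with nonnegative entries has operator norm at most its largest row sum. ∎

### A.2 Tied networks

**Proof of Proposition 2.3.** Put $S_{tu}=\sum_j\gamma_{tj}^2\gamma_{uj}^2$. The coefficient of $y_u$ in $\tilde y_t$ has mean $G_{tu}$ and variance $(p/q)S_{tu}$. Hence
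$$\mathrm{MSE}(p)\le\mathrm{MSE}(0)+\frac p{qT}\Big(\sum_tS_{tt}+\rho\sum_{t,u}S_{tu}\Big).$$
For the second sum,
$$\sum_{t,u}S_{tu}=\sum_j(\Gamma\Gamma^\top)_{jj}^2\le\|G\|_F^2=T+T\,\mathrm{MSE}(0)/\rho .$$
For the first, fix $j$ and write $v_t=\gamma_{tj}$. Then
$$\Big(\sum_tv_t^4\Big)^2\le\Big\|\sum_tv_t^3\gamma_t\Big\|^2\le\sum_tv_t^6+\varepsilon\Big(\sum_t|v_t|^3\Big)^2\le\Big(\sum_tv_t^4\Big)\Big(1+\varepsilon\sum_tv_t^2\Big).$$
Cancelling and summing over $j$ gives $\sum_tS_{tt}\le k+\varepsilon T$. ∎

**Proof of Theorem 2.4.** Set
$$\Lambda=\frac{16}{\alpha q},\qquad\tau=\frac1{8\Lambda\log(8\Lambda)} .$$
We show that the expected number of lost tasks is $O(\tau^{-10})(k+\varepsilon^4T)$, with an absolute implied constant. This suffices, because $\tau^{-10}=O((\alpha q)^{-11})$. The claim is trivial if $\varepsilon>\tau^2/16$, so assume $\varepsilon\le\tau^2/16$. We treat neuron deletion first.

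*Step 1: the tasks must be rare.* Let $g_t$ be row $t$ of $G-I$, so that $\hat y_t-y_t=g_t^\top y$. Lemma A.5 gives
$$\|g_t\|_\infty\le\varepsilon,\qquad\rho\sum_u\psi(\Lambda\ell g_{tu})\le16\Lambda^2\varepsilon^2\ell\le\ell.\tag{1}$$
Since $\psi(x)\ge x^2/2$, we have $\|g_t\|^2\le32\varepsilon^2/\rho\le1/(2\rho)$. As $G$ has rank at most $k$,
$$\frac{3T^2}{4k}\le\frac{(\operatorname{tr}G)^2}k\le\|G\|_F^2\le2T+\frac T\rho\le\frac{3T}{2\rho}.$$
Thus $\rho T\le2k$.

*Step 2: a convex set of harmless errors.* Define
$$\mathcal B=\Big\{w\in\mathbb R^T:\ \|w\|_\infty\le\tau,\ \ \rho\sum_u\psi(\Lambda\ell w_u)\le\ell\Big\}.$$
This is the unit ball of a norm $\|\cdot\|_{\mathcal B}$, and $g_t\in\mathcal B$ by (1). For $w\in\mathcal B$ we have $\mathbb Ee^{\pm\Lambda\ell w^\top y}\le e^\ell$, so
$$\Pr[|w^\top y|>4/\Lambda]\le2\rho^3\le\rho^2.\tag{2}$$

After deletion, $\tilde y_t-y_t=(g_t+Z_t/q)^\top y$, where $Z_{tu}=\sum_j(\delta_j-q)\gamma_{tj}\gamma_{uj}$. If $\|Z_t\|_{\mathcal B}<3$, then $\|g_t+Z_t/q\|_{\mathcal B}\le4/q$. In that case task $t$ is not lost, by (2) and the choice of $\Lambda$. Let $R_t=(R_{tu})_u$, with $R_{tu}$ as in Lemma A.6. Lemma A.2 gives
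$$\Pr[t\text{ is lost}]\le64\Pr[R_t\notin\mathcal B]^2.\tag{3}$$
By Markov's inequality, $\Pr[R_t\notin\mathcal B]\le\pi_t+\mu_t$, where
$$\pi_t=\Pr[\|R_t\|_\infty>\tau],\qquad\mu_t=\frac\rho\ell\sum_u\mathbb E\big[\psi(\Lambda\ell R_{tu})\,\mathbf 1\{|R_{tu}|\le\tau\}\big].$$

*Step 3: large entries.* By (1), the vectors $\gamma_u/\sqrt2$ lie in the unit ball. They are also $\varepsilon$-spread. Indeed, suppose $n$ indices have $(v^\top\gamma_u)^2>2\theta$, where $\|v\|\le1$ and $\theta\ge\varepsilon$. Summing these $\gamma_u$ with suitable signs gives $2\theta n^2\le n+\varepsilon n^2$, so $n\le1/\theta$.

Apply Lemma A.4(b) with $f=\gamma_t/\sqrt2$ and $a=\tau/4$. Then sum over $t$, using Lemma A.4(a) with $c=\tau^2/32$. This gives
$$\sum_t\pi_t\le\frac{2^{10}}{\tau^2}\Big(Te^{-\tau^2/(32\varepsilon)}+\frac{256k}{\tau^2}\Big)=O(\tau^{-10})(k+\varepsilon^4T),\tag{4}$$
where we used $e^{-x}\le24/x^4$.

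*Step 4: small entries.* We truncate the series of $\psi$, since otherwise the diagonal of $G$ would contribute too much in Lemma A.6. Let $N=2\lceil\Lambda\ell\tau\rceil$ and
$$Q(x)=\sum_{n=2,4,\dots,N}\frac{(\Lambda\ell x)^n}{n!}.$$
If $|x|\le\tau$, then $\Lambda\ell|x|\le N/2$. Each term of the series beyond degree $N$ is then at most a quarter of the previous one, so $\psi(\Lambda\ell x)\le2Q(x)$. With $K$ as in Lemma A.6, it follows that $\mu_t\le(2\rho/\ell)(K\mathbf 1)_t$.

Off the diagonal, (1) gives $\sum_{u\ne t}Q(G_{tu})\le16\Lambda^2\varepsilon^2\ell/\rho$. On the diagonal, $N\le2+\ell/(4\log(8\Lambda))$ gives
$$Q(G_{tt})\le Q(2)\le(8\Lambda)^N\sum_{n\ge0}\frac{(\ell/4)^n}{n!}\le64\Lambda^2\rho^{-1/2}.$$
Lemma A.6 and Step 1 now yield
$$\sum_t\mu_t^2\le T\Big(\frac{2\rho}\ell\|K\|_{\mathrm{op}}\Big)^2\le T\Lambda^4\big(32\varepsilon^2+128\sqrt\rho\big)^2\le2^{16}\Lambda^4(k+\varepsilon^4T).\tag{5}$$
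By (3), the expected number of lost tasks is at most $128\sum_t(\pi_t+\mu_t^2)$. The bounds (4) and (5) prove the claim.

*Weight deletion.* Here $Z_{tu}=\sum_j(\delta_{ju}-q)\gamma_{tj}\gamma_{uj}$, with one survival indicator per weight. Lemma A.2 gives (3) with independent signs $\zeta_{ju}$. Each $R_{tu}$ has the same distribution as before. Steps 3 and 4 bound sums over $u$ of probabilities and expectations involving a single $R_{tu}$, so their bounds still hold. ∎

**Proof of Theorem 2.5.** Let $s=\rho T=T^{1/4}$ and $\varphi=(\varepsilon/64)^4$. Give each of $\lfloor\kappa T\rfloor$ tasks a private neuron with weight $1$. These tasks are solved exactly. With probability $p$, such a task loses its neuron and then fails with probability $\rho$.

Divide the other tasks into a set $B$ of size $\lfloor\varphi T\rfloor$ and a set $A$ of size at least $T/4$. Let $n=\lceil T^{3/4}\rceil$. By Hoeffding's inequality, there are vectors $z_t\in\{\pm n^{-1/2}\}^n$ whose pairwise inner products are $O(\sqrt{\log T/n})=o(1/s)$. On $n+2$ further neurons, define
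$$\gamma_t=\Big(z_t,\sqrt{\tfrac a2},\sqrt{\tfrac a2}\Big)\ \ (t\in A),\qquad\gamma_t=\Big(z_t,\sqrt{\tfrac b2},-\sqrt{\tfrac b2}\Big)\ \ (t\in B),$$
where $a=\varepsilon/(8\sqrt{s\ell})$ and $b=a/\sqrt\varphi$. Then $k/T\to\kappa$.

*Before damage.* For $t\in A$,
$$\hat y_t-y_t=\sum_{u\in A\cup B,\ u\ne t}z_t^\top z_u\,y_u+a\sum_{u\in A}y_u .$$
The first sum is $o(1)$ unless more than $2s$ tasks are active, which has probability at most $e^{-s/3}$. By Bernstein's inequality, for large $T$, the event $|\sum_{u\in A}y_u|>4\sqrt{s\ell}$ has probability at most $2\rho^4$. Outside these events the error is at most $\varepsilon/2+o(1)$. The same argument applies to $B$, with $b$ and $\varphi s$ in place of $a$ and $s$. So the network has accuracy $\varepsilon$ for large $T$.

*After damage.* With probability $2pq$, exactly one of the last two neurons survives. By Hoeffding's inequality, with probability $1-o(1)$ all inner products between distinct masked vectors $z_t$ remain $o(1/s)$. Suppose both events occur, and let $t\in B$.

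Uniformly over $u\in A$, the coefficient of $y_u$ in $\tilde y_t$ has absolute value
$$\frac{\sqrt{ab}}{2q}+o(1/s)=\frac{4+o(1)}{q\sqrt{s\ell}} .$$
The total contribution $X$ of the tasks in $A$ therefore has variance at least $1/\ell$. The Berry–Esseen error for $X$ is $O(s^{-1/2})=O(\rho^{1/6})$, so
$$\Pr_y[|X|>1/2]\ge\Pr\big[|\mathcal N(0,1)|>\sqrt\ell/2\big]-O(\rho^{1/6})=\rho^{1/8+o(1)} .$$
The rest of $\tilde y_t-y_t$ is symmetric and independent of $X$. Adding it reduces this probability by a factor of at most two, which leaves more than $\rho$. Thus $B$ contributes $2pq\varphi-o(1)$ to the expected fraction. ∎

### A.3 Classifiers

**Proof of Theorem 3.2.** We first show that the heads are $4\eta$-spread, and so are the sets $\{h_i(x):y(x)=t\}$ in each layer $i$.

Choose $n$ distinct classes and one input from each, with last-layer features $f_t$. For $n$ vectors $v_t$ in the unit ball with mean $\bar v$, put
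$$V(v)=\frac1n\sum_t\|v_t-\bar v\|^2=\frac1{2n^2}\sum_{t,u}\|v_t-v_u\|^2\le1-\|\bar v\|^2 .$$
Summing the margin inequalities and applying Cauchy–Schwarz gives
$$(1-\eta)n(n-1)\le\sum_{t,u}(\gamma_t-\gamma_u)^\top f_t=n\sum_t(\gamma_t-\bar\gamma)^\top(f_t-\bar f)\le n^2\sqrt{V(\gamma)V(f)} .$$
Both variances are at most $1$, so both are at least $1-2\eta-2/n$. The variance in every earlier layer is at least $V(f)$, because the maps $\Phi_i$ are $1$-Lipschitz. Hence, for the heads and in each layer,
$$\|\bar v\|^2\le2\eta+2/n.\tag{6}$$
Suppose all $n$ vectors have inner product greater than $\sqrt\theta$ with one vector of the unit ball, where $\theta\ge4\eta$. Then (6) gives $n<4/\theta$. Counting both signs proves the claim. Define $\theta_{tj}$ and $\theta_t$ for these sets of activations as in Lemma A.4.

(a) Let $a=q/24$. Fix an input $x$ of class $t$, and put $Z_u=\sum_j(\delta_j-q)f_j(x)\gamma_{uj}$. An error requires $Z_u-Z_t\ge q/2$ for some $u$, and hence $\|Z\|_\infty\ge6a$.

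Suppose $a^2\ge4\eta$. Apply Lemma A.2 in the maximum norm at level $2a$, the inequality $\min(1,64\beta^2)\le8\beta$, and Lemma A.4(b). They bound the error probability by $512a^{-2}e^{-a^2/(2\theta_t)}$. Lemma A.4(a) then gives
$$\mathrm{Err}\le\frac{512}{a^2}\Big(e^{-a^2/(8\eta)}+\frac{16k}{a^2T}\Big).$$
If $a^2<4\eta$, the right side exceeds $1$ and the bound is trivial.

(b) Fix an input of class $t$. Let $D_i$ be the mask of layer $i$, and let $\tilde h_i$ be the damaged activations. The two terms in
$$\tilde h_{i+1}-h_{i+1}=D_{i+1}\big(\Phi_i(\tilde h_i)-\Phi_i(h_i)\big)-(I-D_{i+1})h_{i+1}$$
have disjoint supports. By induction, $\|\tilde h_m-h_m\|^2$ is at most the sum of the squared intact activations of all deleted neurons. An error requires $\|\tilde h_m-h_m\|\ge1/4$, so this sum must be at least $1/16$.

Let $X$ be the part of the sum that comes from a fixed set of neurons with $\theta_{tj}\le\theta$. It is a sum of independent terms in $[0,\theta]$ with total mean at most $pm$. Therefore
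$$\mathbb Ee^{X/\theta}\le e^{2pm/\theta}\le e^{1/(32\theta)}.\tag{7}$$
By (7), the probability of an error in which every deleted neuron has $\theta_{tj}\le4\eta$ is at most $e^{-1/(128\eta)}$.

For the remaining errors, order the neurons by decreasing $\theta_{tj}$ and let $j$ be the first deleted one. Neuron $j$ is deleted with probability $p$. Independently, the later neurons must contribute at least $1/16-\theta_{tj}$. By (7), this has probability at most $e^{1-1/(32\theta_{tj})}$. The error probability is thus at most
$$e^{-1/(128\eta)}+ep\sum_{j:\,\theta_{tj}>4\eta}e^{-1/(32\theta_{tj})}.$$
Average over $t$, apply Lemma A.4(a) to each neuron, and use $256e<700$. ∎

**Proof of Theorem 3.3.** Choose one input from each class, with features $f_t$.

(a) Nonnegativity gives $\|\sum_tf_t\|^2\ge\sum_t\|f_t\|^2$. If the margin is $\mu$, then
$$\mu(T-1)\le\sum_t\gamma_t^\top(f_t-\bar f)\le\Big(T\sum_t\|f_t\|^2-\Big\|\sum_tf_t\Big\|^2\Big)^{1/2}\le\sqrt{T(T-1)} .$$
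Equality is attained when the $f_t$ are the standard basis vectors and $\gamma_t$ is the unit vector along $f_t-\bar f$. So for every maximizer and every choice of representatives, the $f_t$ are orthonormal. Nonnegative orthonormal vectors have disjoint supports, and there are $k$ of them in $\mathbb R^k$. Each input therefore activates exactly one neuron. It is misclassified exactly when that neuron is deleted.

(b) Choose a prime $r\in[\sqrt k/2,\sqrt k]$ and put $d=\lceil\log T/\log r\rceil=o(r)$. There are at least $T$ polynomials over $\mathbb F_r$ of degree less than $d$. Use the normalized indicators of their graphs as both features and heads. This gives margin at least $1-d/r$. So every maximizer has margin at least $1-\eta$, where $\eta=d/r\to0$.

Let $x$ have class $t$. Averaging the margin inequality over competitors and using (6) gives
$$\gamma_t^\top f(x)\ge(1-\eta)(1-1/T)-\sqrt{2\eta+2/T}.$$
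Hence there is $\omega=o(1)$, with $\omega\ge\eta$, such that $\|f(x)-\gamma_{y(x)}\|\le\omega$ for every maximizer and every input. For $u\ne t$, the margin gives $\gamma_u^\top f(x)\le\eta$, so $f_u^\top f(x)\le2\omega$. Using nonnegativity for the first bound, every mask $D$ satisfies
$$\gamma_u^\top Df(x)\le f_u^\top f(x)+\omega\le3\omega,\qquad\gamma_t^\top Df(x)\ge\|Df_t\|^2-3\omega .$$
All inputs of class $t$ are therefore classified correctly when $\|Df_t\|^2>6\omega$.

Call neuron $j$ *heavy* for class $t$ if $f_{tj}^2>6\omega$. No neuron is heavy for two classes, since $f_u^\top f_t\le2\omega$. So at most $k$ classes have a heavy neuron, and each of them fails with probability at most $p$. For any other class, $\|Df_t\|^2$ has mean $q-o(1)$ and variance at most $6\omega$. By Chebyshev's inequality, that class fails with probability $o(1)$. Thus $\mathrm{Err}\le pk/T+o(1)$. ∎

## Appendix B: Additional Results

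**Binary labels and biases.** Let the $y_t\in\{0,1\}$ be independent with mean $\rho\le1/8$. Allow a bias in each prediction, and assume $\Pr[|\hat y_t-y_t|>\varepsilon]\le\rho/8$ for all $t$. Replace dead neurons by their means, so that $f$ becomes $\mathbb Ef+D(f-\mathbb Ef)/q$.

For an independent copy $y'$, the difference $y-y'$ follows our label model with $\rho'=2\rho(1-\rho)$. The same $\Gamma$ solves these tasks to accuracy $2\varepsilon$. By Jensen's inequality, the exponential moment bound behind (2) passes from $y-y'$ to $y-\mathbb Ey$. The proof of Theorem 2.4 then gives $\Pr_y[|\tilde y_t-\hat y_t|>\alpha]\le2\rho^2$ for all but $O_{p,\alpha}(k+\varepsilon^4T)$ tasks in expectation.

**Some condition on the weights is needed.** Add two neurons to any network. Let the encoder write $M\sum_uy_u$ to both, and let every head read their difference. The intact function is unchanged. If exactly one of the two is deleted and $M$ is large, every prediction is wrong whenever an odd number of tasks is active. That event has probability at least $\rho$, so all tasks are lost with probability at least $2pq$.

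**The deletion rate in Theorem 3.2(a).** As $\eta\to0$, the theorem gives vanishing error when $q\ge C'\sqrt{\eta\log(1/\eta)}$ for a large constant $C'$ and $k/T=o(q^4)$. The scale $\sqrt\eta$ cannot be lowered.

To see this, take a prime $P\gg r$ and place a pair of neurons at each point of $[r]\times\mathbb F_P$. For each of the $P^2$ affine functions, create a class whose feature and head are the normalized indicator of the $2r$ neurons on its graph. For each pair, add two classes with feature and head $\pm(1,-1)/\sqrt2$ on that pair. The margin is $1-1/r$, and $k/T\to0$ as $P\to\infty$.

Now let $q=1/(4\sqrt r)$. With probability tending to one as $r\to\infty$, a graph class keeps fewer than $\sqrt r$ neurons, and one of its pairs keeps exactly one. Its own logit is then below $1/(2\sqrt r)$, while a pair class attains that value.

## Appendix C: Limitations

Theorem 2.4 assumes tied weights and independent tasks of equal frequency. Theorem 3.2 is informative only for normalized margins near one. We have not shown that the language models of [2] meet these conditions, and we report no experiments. The constants are not optimized. Our failures are random deletions, so we make no claim about adversarial lesions, magnitude pruning or additive noise. The results describe networks that reach a given accuracy or margin, and do not show that a particular optimizer reaches it. They concern artificial networks only.
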